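# Sample-Optimal Dominant Frequency Estimation for Periodic Continuous-Time Signals With Arbitrarily Strong Sparse Interference

Claude

*Autonomous unpublished manuscript*

***Abstract*—This work determines how many time samples are needed to find the dominant one of $B$ candidate frequencies. The signal is any fixed square-integrable periodic function that can be sampled at arbitrary times. Let $\sigma_s$ be the error of its best $s$-term Fourier approximation. We show that $O(s\log(B/\delta))$ nonadaptive samples give all $B$ coefficients within $\sigma_s/\sqrt{s}$ with probability $1-\delta$. The count does not depend on the bandwidth, the dimension, or the positions and strengths of the $s$ strongest tones, which are never located. The same number of samples identifies a frequency that dominates by at least $\sigma_s/\sqrt s$. This order is necessary even with adaptive sampling. With independent uniform sampling times and $s\ge3$, no fixed number of samples suffices. On a clock whose length is a power of two, the upper bound holds with an extra factor of at most $O(\log 2s)$. The estimator is a constrained least-squares fit. Its analysis uses the Beurling–Malliavin theorem and the quantitative Duffin–Schaeffer theorem, and its constants are absolute but not explicit.**

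***Index Terms*—Compressed sensing, Frequency estimation, Discrete cosine transforms, Adaptive filters, Sample complexity**

## I. Introduction

A heart rate monitor needs only the position of the largest spectral peak in a narrow band. Compressive sensing (CS) obtains it by reconstructing the whole signal. The work [1] proposed a shortcut: compute a partial Discrete Cosine Transform (DCT) from random samples, and skip reconstruction when one frequency stands out clearly enough. Its authors left the best balance between sampling and reconstruction, and the treatment of unfiltered data, to future work.

Each branch of this design has a cost. The partial transform treats all other components as noise, so a strong interfering tone defeats it wherever that tone lies. Reconstruction removes $s$ strong tones, but locating them among $N$ frequencies takes about $s\log N$ samples. We ask whether an estimator can be as accurate as reconstruction inside the band without paying for that search.

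We show that it can. For a periodic signal that may be sampled at any time, $O(s\log(B/\delta))$ samples estimate $B$ prescribed Fourier coefficients as accurately as if the $s$ strongest tones had been subtracted beforehand (Theorem 1). For fixed $B$ and failure probability $\delta$, each interfering Fourier component costs a constant number of samples, whatever its frequency and amplitude. The earlier bounds of this kind that we know for the circle grow with the bandwidth or with the dynamic range.

This gives the sample complexity of dominant frequency estimation in this model up to a constant factor (Theorem 2). The sampling pattern matters, because independent uniform times cannot give the result (Theorem 3). Samples restricted to a clock of power-of-two length, as in the 1024-point DCT of [1], cost at most a further factor $O(\log 2s)$ (Theorem 4).

Section II reviews earlier methods and states the two outside theorems on which the proof rests. Section III gives the model, the estimator and the proofs. Section IV adapts the method to a clocked DCT system and discusses its limits.

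## II. Background And Related Works

### A. Estimation and Reconstruction

Write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi i t)$. A signal $x\in L^2(\mathbb T^d)$ has Fourier coefficients and $s$-term error

$$c_f=\int x(t)e(-f\cdot t)\,dt,\qquad \sigma_s(x)^2=\min_{|S|\le s}\sum_{f\notin S}|c_f|^2 ,$$

where $f\in\mathbb Z^d$. Time signals have $d=1$. The notation $X\lesssim Y$ means that $X\le CY$ for an absolute constant $C$.

The partial transform from $n$ independent uniform samples has variance $n^{-1}\sum_{g\ne f}|c_g|^2$ at frequency $f$. CountSketch [3] achieves the error $\sigma_s/\sqrt s$ on $B$ coordinates from $O(s\log(B/\delta))$ measurements. However, it uses freely chosen linear functionals of the spectrum, which a sampling device does not provide.

Sparse Fourier algorithms imitate CountSketch with random arithmetic progressions, fixed windows and medians [7], [9]. We use their sampling pattern and their median step. Their windows have length of order $s\log(1/\epsilon)$ when the stopband level is $\epsilon$. The closest earlier bound is that of Chen, Xu and Zhang [4, Theorem 2.6]. For sufficiently small $\epsilon\lesssim 1/s$, they estimate $c_0$ from $O(s\log(1/\epsilon))$ samples with error

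$$O\Big(\epsilon\sum_{f\in S}|c_f|+\sigma_s/\sqrt s\Big),$$

where $S$ holds the strong tones. Theorem 1 removes both the first error term and the logarithm.

Full recovery among $N$ frequencies takes $O(s\log N)$ samples in fixed dimension [10], [12] and $O(s\log s\log N)$ in any dimension [15], under a polynomial bound on the dynamic range. Cheraghchi and Lyu [5] recently obtained the latter count without that bound, on grids with power-of-two sides. Set-query algorithms [12] avoid the factor $\log N$, but their error includes all energy outside the queried set, and hence the unknown interferers.

### B. Data-Driven Filters

Our estimator is the least-squares form of the APES filter [16], with a norm constraint of the kind used in robust beamforming [6]. Comparing a fitted filter with an ideal one by commuting two convolutions is an idea from the oracle inequalities of Juditsky and Nemirovski [11]. The main new step here is to prove that a suitable ideal filter of length $O(s)$ exists.

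### C. Two Results From Analysis and Number Theory

We use the following half of the Beurling–Malliavin theorem [2], [13, Chs. IX and X].

**Theorem A.** *Let $\Lambda\subset\mathbb R$ be locally finite. Suppose that every family of disjoint bounded intervals $I$ with $\#(\Lambda\cap I)\ge |I|/2$ satisfies*

$$\sum_I\frac{|I|^2}{1+\operatorname{dist}(0,I)^2}<\infty .$$

*Then some nonzero $W\in L^2[0,1]$ satisfies $\int_0^1W(t)e(\omega t)\,dt=0$ for all $\omega\in\Lambda$.*

The second result is the variance bound in the quantitative Duffin–Schaeffer theorem of Koukoulopoulos, Maynard and Yang. It is [14, Theorem 2 and the following remark] with $\varepsilon=1/2$. Here $\varphi$ is Euler's function.

**Theorem B.** *Let $\psi:\mathbb N\to[0,1/2]$ have finite support, and let $\beta$ be uniform on $[0,1]$. Let $Z$ count the reduced fractions $p/q$ with $|\beta-p/q|<\psi(q)/q$. Put $\Psi=2\sum_q\varphi(q)\psi(q)/q$. Then*

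$$\mathbb EZ=\Psi,\qquad \mathbb E(Z-\Psi)^2\lesssim\Psi+\Psi^{3/2}.$$

## III. Theory

### A. Dominant Frequency Signal Model

Let $R$ be a known set of $B$ candidate frequencies.

**Definition 1.** *A frequency $f^*\in R$ is* dominant in $R$ with degree $M>0$ *if $|c_{f^*}|\ge|c_f|+M$ for all other $f\in R$. The class $\mathcal D(R,s)$ consists of the signals having a dominant frequency in $R$ with some degree $M\ge\sigma_s(x)/\sqrt s$.*

This is the dominance degree of [1], measured as a gap between magnitudes and with zero frequency tolerance. The class places no bound on the $s$ largest coefficients. They may lie outside $R$ and exceed $|c_{f^*}|$ by any factor.

### B. Dominant Frequency Estimator

Fix a filter length $m$. A *block* consists of the samples $x(a+jb)$, $0\le j\le 2m-2$, where $a$ and $b$ are independent and uniform on $\mathbb T^d$. For a candidate $f$, put

$$y_j=x(a+jb)\,e\big(-f\cdot(a+jb)\big).$$

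The allowed filters, and their residuals against a constant $\alpha\in\mathbb C$, are

$$\mathcal F_m=\Big\{h\in\mathbb C^m:\ \sum_{j=0}^{m-1}h_j=1,\ \ \|h\|_2^2\le\frac2m\Big\},$$

$$\rho_i(h,\alpha)=\sum_{j=0}^{m-1}h_jy_{i+j}-\alpha,\qquad 0\le i<m .$$

The block estimate $\hat\alpha$ is given by the convex problem

$$(\hat h,\hat\alpha)\in\arg\min_{h\in\mathcal F_m,\ \alpha\in\mathbb C}\|\rho(h,\alpha)\|_2 . \tag{1}$$

In case of ties we take the minimizer of least norm. Fixing $h_j=1/m$ would give a weighted partial Fourier transform, so (1) is a data-driven correction of that estimator.

We draw $J$ independent blocks, shared by all candidates. The final estimate $\hat c_f$ is the median of the block estimates, taken separately in the real and imaginary parts.

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $d,s\ge1$, $x\in L^2(\mathbb T^d)$, $R\subset\mathbb Z^d$ with $|R|=B$, and $0<\delta\le1/10$. If $m\ge Cs$ and $J\ge8\ln(B/\delta)$, then with probability at least $1-\delta$,*

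$$\max_{f\in R}|\hat c_f-c_f|\le\frac{C\,\sigma_s(x)}{\sqrt m}. \tag{2}$$

The estimator needs no knowledge of $\sigma_s(x)$ or of a band limit. We first show that it competes with every filter in $\mathcal F_m$. The proof is completed in Section III-C.

**Lemma 1.** *For all $h\in\mathcal F_m$ and $\alpha\in\mathbb C$,*

$$|\hat\alpha-\alpha|^2\le\frac8m\|\rho(h,\alpha)\|_2^2 .$$

*Proof.* Both $h$ and $\hat h$ sum to one, and $\sum_{i,j}h_i\hat h_jy_{i+j}$ is symmetric in the two filters. Hence

$$\hat\alpha-\alpha=\sum_i\hat h_i\,\rho_i(h,\alpha)-\sum_ih_i\,\rho_i(\hat h,\hat\alpha).$$

Apply the Cauchy–Schwarz inequality to each sum, and use $\|\rho(\hat h,\hat\alpha)\|_2\le\|\rho(h,\alpha)\|_2$. □

**Definition 2.** *Let $A\ge1$. An $A$-notch of length $D$ for a finite set $\Theta\subset\mathbb T$ is a vector $(w_0,\dots,w_{D-1})\in\mathbb C^D$ with*

$$\sum_jw_j=1,\qquad\sum_j|w_j|\le A,\qquad\sum_jw_je(j\theta)=0\quad(\theta\in\Theta).$$

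**Lemma 2.** *Fix $f$, $b$ and a finite frequency set $S$. Suppose that $\{(g-f)\cdot b:g\in S\setminus\{f\}\}$ has an $A$-notch of length $D$, and that $m\ge20A^2D$. Put $m'=m-D+1$ and $K(\theta)=\frac1{m'}\sum_{j=0}^{m'-1}e(j\theta)$. Then*

$$\mathbb E_a|\hat\alpha-c_f|^2\le8A^2\sum_{g\notin S\cup\{f\}}|c_g|^2\,\big|K\big((g-f)\cdot b\big)\big|^2 . \tag{3}$$

*Proof.* Let $h$ be the convolution of the notch with the averaging filter of length $m'$. It has length $m$ and sum one. We have $h_j=1/m'$ for $D-1\le j\le m'-1$, and $|h_j|\le A/m'$ at the other $2D-2$ indices. Since $m'\ge0.95m$,

$$\|h\|_2^2\le\frac1{m'}+\frac{2DA^2}{m'^2}\le\frac2m .$$

Thus $h\in\mathcal F_m$. Its response $H(\theta)=\sum_jh_je(j\theta)$ equals one at zero, vanishes at the notched points, and satisfies $|H|\le A|K|$. As a function of $a$,

$$\rho_i(h,c_f)=\sum_{g\ne f}c_g\,H\big((g-f)\cdot b\big)\,e\big((g-f)\cdot(a+ib)\big)$$

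in $L^2$. Parseval's identity and Lemma 1 give (3). □

### C. Notch Filters of Linear Length

It remains to find a notch of length $O(s)$ for most steps $b$. Each point $(g-f)\cdot b$ is uniform, but the points are dependent and may form clusters at many distances from zero. Bounding each dyadic distance separately loses a factor $\log s$. The following condition controls all distances together.

**Definition 3.** *A nondecreasing function $n:(0,\infty)\to[0,\infty)$ is* $\kappa$-admissible *if $n=L+U+V$, where $L$ is $\kappa$-Lipschitz with $L(0)=0$, $U$ is nonnegative and nondecreasing, and*

$$\int_0^\infty\frac{U(r)^2}{r^3}\,dr\le\kappa^2,\qquad\int_0^\infty\frac{|V(r)|}{r^2}\,dr\le\kappa .$$

We use three consequences of the definition.

1. We have $n(r)\le6\kappa r$. Indeed, $n(r)/(2r)\le\int_r^{2r}n(t)t^{-2}dt\le3\kappa$, using Cauchy–Schwarz for $U$.
2. The function $r\mapsto n(r/D)$ is $(\kappa/D)$-admissible.
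3. If $n_j$ is $\kappa_j$-admissible and $\sum_j\kappa_j<\infty$, then $\sum_jn_j$ is $(\sum_j\kappa_j)$-admissible. The series converge pointwise because $n_j(r)$, $|L_j(r)|$ and $U_j(r)$ are $O(\kappa_jr)$. The integral bounds follow from Minkowski's inequality.

**Lemma 3.** *There are absolute constants $A\ge1$ and $\kappa_0>0$ with the following property. Let $\theta_1,\dots,\theta_k$ be real, and suppose that*

$$n(r)=\#\{(i,p):1\le i\le k,\ p\in\mathbb Z,\ |\theta_i-p|<r\} \tag{4}$$

*is $\kappa$-admissible. Then these points have an $A$-notch of every integer length $D\ge\kappa/\kappa_0$.*

*Proof.* Call a multiset $\Lambda\subset(0,\infty)$ $\kappa$-admissible if its counting function $\#\{\omega\in\Lambda:\omega<r\}$ is. Write $\widehat W(\omega)=\int_0^1W(t)e(\omega t)\,dt$.

*Step 1: if $\Lambda$ is $1/200$-admissible, then Theorem A applies to the set $\pm\Lambda$.* In this step, let $n=L+U+V$ be the counting function of $\Lambda$. Property 1 gives local finiteness. At most one interval of a disjoint family contains zero, so by symmetry we need only consider intervals in $(0,\infty)$.

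Let such an interval $I$ have length $\ell$ and right endpoint $t$, and contain at least $\ell/2$ points of $\Lambda$. Property 1 gives $\ell\le0.06t$. Write $3I$ and $9I$ for its closed concentric dilates. Then $9I\subset[t/2,2t]$. Let $u_I$ be the increase of $U$ across $3I$. For $t-2\ell<r<t-\ell$,

$$\frac\ell2\le n(r+2\ell)-n(r)\le\frac\ell{100}+u_I+|V(r)|+|V(r+2\ell)|.$$

Either $u_I\ge\ell/8$, or the last two terms sum to at least $\ell/8$ for every such $r$. In both cases,

$$\ell^2\le64u_I^2+8\int_{3I}|V| .$$

Consider a finite family of these intervals with disjoint triples $3I$. The members with $2^j\le t<2^{j+1}$ satisfy $\sum u_I\le U(2^{j+2})$. Since $U$ is nondecreasing,

$$\sum_I\frac{\ell^2}{t^2}\lesssim\sum_{j\in\mathbb Z}\frac{U(2^{j+2})^2}{4^j}+\int_0^\infty\frac{|V|}{r^2}\,dr\lesssim\int_0^\infty\Big(\frac{U^2}{r^3}+\frac{|V|}{r^2}\Big)dr\lesssim1. \tag{5}$$

Now take any finite disjoint family of these intervals. The Vitali covering lemma selects a subfamily with disjoint triples such that each original interval lies in $9I$ for some selected $I$. The original intervals $I'\subset9I$ satisfy

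$$\sum_{I'}\frac{|I'|^2}{\operatorname{dist}(0,I')^2}\le\frac{(9\ell)^2}{(t/2)^2}.$$

By (5), the sum in Theorem A is bounded uniformly over finite families, as required.

*Step 2: there are $A\ge1$ and $\kappa_0>0$ such that every $\kappa_0$-admissible $\Lambda$ admits $W\in L^2[0,1]$ with*

$$\widehat W(0)=1,\qquad\|W\|_1\le A,\qquad\widehat W=0\ \text{ on }\pm\Lambda. \tag{6}$$

Suppose not. Then for each $j\ge1$ there is a $(2^{-j}/200)$-admissible $\Lambda_j$ for which (6) has no solution with $A=j$. By Property 3, the multiset union $\Lambda$ of the $\Lambda_j$ is $1/200$-admissible. Step 1 gives a nonzero $W$ with $\widehat W=0$ on $\pm\Lambda$.

If $\widehat W(0)=0$, replace $W(t)$ by $\int_0^tW$. This divides $\widehat W(\omega)$ by $-2\pi i\omega$ and keeps its other zeros. Since $\widehat W$ is a nonzero entire function, finitely many repetitions give $\widehat W(0)\ne0$. After normalization, this single function solves (6) for every $\Lambda_j$ with $A=j\ge\|W\|_1$. This is a contradiction.

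*Step 3: discretization.* By Property 1, no $\theta_i$ is an integer. By Property 2, the multiset $\Lambda=\{D|\theta_i-p|\}_{i,p}$ is $\kappa_0$-admissible. Take $W$ as in (6), and put $w_j=\int_{j/D}^{(j+1)/D}W$. Then $\sum w_j=1$ and $\sum|w_j|\le A$. With braces denoting the fractional part,

$$\sum_jw_je(j\theta_i)=\int_0^1W(t)\,e(D\theta_it)\,e(-\theta_i\{Dt\})\,dt .$$

The last factor has period $1/D$, so it is an $L^2$ limit of linear combinations of the functions $e(-pDt)$, $p\in\mathbb Z$. The integral vanishes because $\widehat W(D(\theta_i-p))=0$ for every $p$. □

**Lemma 4.** *Let $g_1,\dots,g_k$ be nonzero integers, not necessarily distinct, with $k\le s$. Let $\beta$ be uniform on $[0,1]$, and put $\theta_i=g_i\beta$. For every $\lambda\ge2$, the function (4) is $\lambda s$-admissible with probability $1-O(1/\lambda)$. The implied constant is absolute.*

*Proof.* Changing the sign of $g_i$ does not change (4), so assume $g_i>0$. A pair $(i,p)$ is counted when $|\beta-p/g_i|<r/g_i$. We group the pairs by the reduced form of $p/g_i$.

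For $1\le l\le k$, let $\gamma_l(q)$ be the $l$-th smallest of the $g_i$ divisible by $q$, counted with repetition. Put $\gamma_l(q)=\infty$ if there are fewer than $l$. Let $n_l(r)$ count the reduced fractions $p/q$ with $|\beta-p/q|<r/\gamma_l(q)$. Then $n=\sum_ln_l$ and

$$\mathbb En_l(r)=\mu_lr,\qquad\mu_l=2\sum_q\frac{\varphi(q)}{\gamma_l(q)}>0 .$$

Both $n_l(r)$ and $\mu_l$ are nonincreasing in $l$. Moreover,

$$\sum_l\mu_l=2\sum_i\frac1{g_i}\sum_{q\mid g_i}\varphi(q)=2k. \tag{7}$$

Put $\Delta_l(r)=n_l(r)-\mu_lr$. For $r\le1/2$, Theorem B applies with $\psi(q)=rq/\gamma_l(q)\le1/2$, and gives

$$\mathbb E\Delta_l(r)^2\lesssim\mu_lr+(\mu_lr)^{3/2}. \tag{8}$$

Let $r_l=\min(1/2,1/\mu_l)$. Then $n=L+U+V$, where

$$L(r)=\sum_l\mu_l(r-r_l)_+,\qquad U(r)=\sum_ln_l\big(\min(r,r_l)\big),$$

$$V(r)=\sum_{l:\,r_l<r}\big(\Delta_l(r)-\Delta_l(r_l)\big).$$

By (7), $L$ is $2s$-Lipschitz. The function $U$ is nonnegative and nondecreasing.

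*The term $V$.* We bound three contributions to $\mathbb E\int|V|r^{-2}dr$.

- The terms $\Delta_l(r_l)$ contribute at most $\sum_l\mathbb E|\Delta_l(r_l)|/r_l\le2\sum_l\mu_l$.
- If $r_l<r\le1/2$, then $\mu_lr>1$, and (8) gives $\mathbb E|\Delta_l(r)|\lesssim(\mu_lr)^{3/4}$. Since $\int_{1/\mu_l}^\infty(\mu_lr)^{3/4}r^{-2}dr=4\mu_l$, these terms contribute $O(\sum_l\mu_l)$.
- If $r>1/2$, all indices occur, and $|\sum_l\Delta_l(r)|=|n(r)-2kr|\le k$. This contributes at most $2k$.

The total is $O(s)$. By Markov's inequality, $\int|V|r^{-2}dr\le\lambda s$ with probability $1-O(1/\lambda)$.

*The term $U$.* Let $\Omega$ be the event that $n_l(l/(\lambda s))=0$ for all $l$. If it fails at some $l\in[2^j,2^{j+1})$, then $n_{2^j}(2^{j+1}/(\lambda s))\ge1$. Therefore

$$\Pr(\Omega^c)\le\sum_{j\ge0:\,2^j\le k}\frac{2^{j+1}\mu_{2^j}}{\lambda s}\le\frac4{\lambda s}\sum_l\mu_l\le\frac8\lambda .$$

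On $\Omega$, only the indices $l<\lambda sr$ contribute to $U(r)$. Since $\mu_l\min(r,r_l)\le1$, (8) gives $\mathbb E\,n_l(\min(r,r_l))^2\lesssim\mu_lr$. By Minkowski's inequality,

$$\mathbb E\big[\mathbf 1_\Omega U(r)^2\big]\lesssim r\Big(\sum_{l<\lambda sr}\sqrt{\mu_l}\Big)^2,$$

where $\mu_l=0$ for $l>k$. Substitute $u=\lambda sr$, and apply Hardy's inequality to the function $v\mapsto\sqrt{\mu_{\lceil v\rceil}}$. This gives

$$\mathbb E\Big[\mathbf 1_\Omega\int_0^\infty\frac{U^2}{r^3}\,dr\Big]\lesssim\lambda s\int_0^\infty\Big(\frac1u\sum_{l<u}\sqrt{\mu_l}\Big)^2du\le4\lambda s\sum_l\mu_l\lesssim\lambda s^2 .$$

By Markov's inequality, $\int U^2r^{-3}dr\le(\lambda s)^2$ with probability $1-O(1/\lambda)$. □

*Proof of Theorem 1.* Fix $f\in R$, and let $S$ index $s$ largest coefficients of $x$. Choose an absolute $\lambda$ for which the failure probability in Lemma 4 is at most $1/8$. Put $D=\lceil\lambda s/\kappa_0\rceil$. Let $\mathcal G$ be the set of $b\in\mathbb T^d$ for which $\{(g-f)\cdot b:g\in S\setminus\{f\}\}$ has an $A$-notch of length $D$. This set is closed, because notches of length $D$ lie in a compact set.

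If $d=1$, Lemmas 3 and 4 give $\Pr(b\in\mathcal G)\ge7/8$. For general $d$, let $v_j=(1,j,\dots,j^{d-1})$. Every nonzero $u\in\mathbb Z^d$ has $u\cdot v_j\ne0$ for all large $j$. Thus $\beta v_j$ converges in law to the uniform distribution on $\mathbb T^d$. The two lemmas, applied to the integers $(g-f)\cdot v_j$, give $\Pr(\beta v_j\in\mathcal G)\ge7/8$ for all large $j$. Since $\mathcal G$ is closed, again $\Pr(b\in\mathcal G)\ge7/8$.

Take $C\ge12A$ large enough that $m\ge Cs$ implies $m\ge20A^2D$. For $g\ne f$, the point $(g-f)\cdot b$ is uniform, so $\mathbb E|K((g-f)\cdot b)|^2=1/m'$. Lemma 2 gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}(b)\,|\hat\alpha-c_f|^2\big]\le\frac{9A^2\sigma_s(x)^2}m .$$

By Markov's inequality, a block has error at most $\sqrt{72}\,A\sigma_s(x)/\sqrt m$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks do so, except with probability $\exp(-J/8)\le\delta/B$. The two medians then give $|\hat c_f-c_f|\le12A\sigma_s(x)/\sqrt m$. A union bound over $R$ proves (2). □

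### D. The Optimal Number of Samples

**Theorem 2.** *Let $R\subset\mathbb Z$ have $B\ge2$ elements, let $s\ge1$, and let $0<\delta\le1/10$. Consider randomized algorithms that sample at arbitrary times and, for each $x\in\mathcal D(R,s)$, return its dominant frequency with probability at least $1-\delta$. The least worst-case number of samples is*

$$\Theta\big(s\log(B/\delta)\big).$$

*The upper bound is nonadaptive. The lower bound also holds for adaptive algorithms.*

*Proof.* Take $m=\lceil9C^2s\rceil$ and $J=\lceil8\ln(B/\delta)\rceil$. On the event (2), every error is at most $M/3$, so $f^*$ maximizes $|\hat c_f|$. This uses $(2m-1)J$ samples.

The lower bound is a standard testing argument. Divide $[0,1)$ into $T$ equal cells. Let $\xi$ be constant on each cell, with independent standard complex Gaussian values. For $f\in R$, put

$$x_f(t)=\epsilon\,e\big(f\lfloor Tt\rfloor/T\big)+\xi(t),\qquad\epsilon=4/\sqrt s .$$

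Each Fourier coefficient of $\xi$ has variance at most $1/T$, and $\|\xi\|_2\to1$ in probability as $T\to\infty$. With probability tending to one, the function $x_f(t)-\epsilon e(ft)$ therefore has norm at most $2$ and coefficients of modulus at most $\epsilon/4$ on $R$. In that case $f$ is dominant with degree $2/\sqrt s$, and $x_f\in\mathcal D(R,s)$. For large $T$, a valid algorithm thus returns $f$ on the random signal $x_f$ with probability at least $1-2\delta$.

Suppose it uses $n$ samples, and let $P_f$ be the law of its transcript on $x_f$. A query reveals at most one new cell. The chain rule for relative entropy gives $\mathrm{KL}(P_f\|P_g)\le4\epsilon^2n$.

Fix $g\in R$. Some $f\ne g$ is returned under $P_g$ with probability at most $2\delta/(B-1)$. The data processing inequality, applied to the event that $f$ is returned, gives

$$\frac{64n}s\ge(1-2\delta)\ln\frac{B-1}{2\delta}-\ln2\ge\frac16\ln\frac B\delta .$$

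This proves the lower bound. □

Recovering $N$ coefficients to accuracy $\sigma_s/(3\sqrt s)$ solves this problem with $B=N$, and so needs $\Omega(s\log N)$ samples. For a fixed band and confidence, the saving from bypassing reconstruction is therefore unbounded as $N$ grows.

### E. The Role of Randomness

The times within a block are pairwise independent, but their arithmetic structure allows tones to be cancelled. With fully independent times, two unknown tones defeat every estimator.

**Theorem 3.** *Let $R=\{f_1,f_2\}\subset\mathbb Z$, $n\ge1$ and $M,\eta>0$. Consider any rule that receives $n$ independent uniform times and the signal values at those times. There is a signal with $\sigma_3(x)\le2$ and dominance degree $M$ in $R$ on which the rule is wrong with probability at least $1/2-\eta$.*

*Proof.* With $\xi$ as above, and $g,g'$ independent and uniform on $\{N+1,\dots,2N\}$, put

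$$x_i(t)=2Me(f_it)+Q\big(e(gt)+e(g't)\big)+\xi(t),\qquad i=1,2 .$$

Let $Y$ be the sum of two independent uniform points of the unit circle. It has a density on $\mathbb C$. By continuity of translation in $L^1$, we may fix $Q$ so large that $QY+u$ and $QY+u'$ have total variation distance at most $\eta/n$ whenever $|u|,|u'|\le2M$.

First replace the sampled values of $\xi$ by independent Gaussians. For almost every $(t_1,\dots,t_n)$, Weyl's theorem shows that $(gt_j,g't_j)_{j\le n}$ converges in law to the uniform distribution on $\mathbb T^{2n}$ as $N\to\infty$. After the Gaussians are added, the densities of the observations converge pointwise, and hence in total variation by Scheffé's lemma. Integrating over the times, the two laws of the data are at distance at most $\eta+o(1)$. Fix $N>\max_i|f_i|$ so large that the error, averaged over $i$, is at least $1/2-3\eta/4$.

Now let $T\to\infty$. With probability tending to one, the times fall in distinct cells, so the replacement is exact. Also with probability tending to one, $\sigma_3(x_i)\le\|\xi\|_2\le2$ and $f_i$ is dominant with degree $M$. Some realization with these properties has error probability at least $1/2-\eta$. □

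For $M\ge2$ these signals belong to $\mathcal D(R,3)$. Our estimator handles them with $O(\log(1/\delta))$ samples.

## IV. Design Example

### A. Dominant Frequency Detection Algorithm

Algorithm 1 summarizes the method. All times are chosen in advance and reduced modulo one, so they can be sorted and acquired in one pass over the observation window.

> **Input:** candidate set $R$, filter length $m$, number of blocks $J$
> **Output:** estimated dominant frequency
>
> 1. Draw independent pairs $(a_k,b_k)$ for $1\le k\le J$.
> 2. Sample $x$ at $a_k+jb_k \bmod 1$ for all $k$ and $0\le j\le2m-2$.
> 3. For each $f\in R$ and each block, solve (1).
> 4. Form $\hat c_f$ from the medians of the real and imaginary parts.
> 5. Return a maximizer of $|\hat c_f|$ over $R$.

Algorithm 1: Dominant Frequency Detection

After $\alpha$ and the linear constraint are eliminated, (1) is a least-squares problem over a Euclidean ball. It reduces to one singular value decomposition of size at most $m\times m$ and a scalar equation for the Lagrange multiplier.

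### B. Clocked Sampling and the DCT

Let $N\ge2$ be a power of two, and let $x$ be defined at the times $j/N$ in $\mathbb T$. Its coefficients are now

$$c_f=\frac1N\sum_{j=0}^{N-1}x(j/N)\,e(-fj/N),\qquad -N/2<f\le N/2 .$$

Draw $a$ uniformly from the clock, and draw $b$ uniformly from the odd multiples of $1/N$.

**Theorem 4.** *There is an absolute constant $C'$ with the following property. Let $R$ and $S$ be sets of these frequencies contained in $[-F,F]$, where $1\le F\le N/2$, $|R|=B$, $|S|\le s$ and $s\ge1$. Let $0<\delta\le1/10$. If*

$$m\ge C's\ln(2+sF/N),\qquad J\ge8\ln(B/\delta),$$

*then, for each $x$, with probability at least $1-\delta$,*

$$\max_{f\in R}|\hat c_f-c_f|\le\frac{C'}{\sqrt m}\Big(\sum_{g\notin S}|c_g|^2\Big)^{1/2}.$$

*Proof.* If $u\not\equiv0\pmod N$, then $ub$ is uniform modulo one on the odd multiples of $1/N_u$, for some power of two $N_u\ge2$. At most $2y$ odd integers have modulus less than $y$. Hence

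$$\mathbb E\,\#\{p\in\mathbb Z:|ub-p|<r\}\le4r. \tag{9}$$

Since $|K(\theta)|\le\min\{1,(2m'\operatorname{dist}(\theta,\mathbb Z))^{-1}\}$, it follows that

$$\mathbb E|K(ub)|^2\le\int_0^1\frac{2\,dv}{m'\sqrt v}=\frac4{m'}. \tag{10}$$

Fix $f\in R$. Couple $b$ with a uniform $\beta\in[0,1)$ by setting $b=(2\lfloor N\beta/2\rfloor+1)/N$. Let $n$ and $n'$ be the functions (4) for the points $(g-f)\beta$ and $(g-f)b$, respectively, where $g\in S\setminus\{f\}$.

Corresponding points differ by at most $\zeta=2F/N$. Both $n(r)$ and $n'(r)$ thus lie between $n(r-\zeta)$ and $n(r+\zeta)$, where $n$ is zero at nonpositive arguments. This gives $\mathbb E|n'(r)-n(r)|\le4s\zeta$. By (9), we also have $\mathbb E[n(r)+n'(r)]\le6sr$.

Put $r_0=1/(\lambda s)$. Both functions vanish on $(0,r_0]$ except with probability $6/\lambda$, and

$$\mathbb E\int_{r_0}^\infty\frac{|n'-n|}{r^2}\,dr\le6s\int_{r_0}^\infty\frac{\min(r,\zeta)}{r^2}\,dr\le6s\big(1+\ln^+(\lambda s\zeta)\big).$$

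Apply Lemma 4 to $n$, and add $n'-n$ to its term $V$. For a large absolute $\lambda$, Markov's inequality shows that $n'$ is $O(s\ln(2+sF/N))$-admissible with probability at least $7/8$. Lemma 3 then supplies a notch whose length is of that order.

Lemma 2 holds on the clock by the discrete Parseval identity. The last paragraph of the proof of Theorem 1 now applies, with (10) in place of $\mathbb E|K|^2=1/m'$. □

Taking $F=N/2$ places no restriction on the signal. It gives error $\sigma_s/\sqrt s$ from $O(s\log(2s)\log(B/\delta))$ samples, independently of $N$. If the candidates and the strong tones lie in $[-N/s,N/s]$, the extra logarithm disappears.

To treat the DCT of [1], extend a record $x_0,\dots,x_{N-1}$ to length $2N$ by $x_{2N-1-j}=x_j$. Each sample of the extension is one sample of the record. If $X_k$ are the orthonormal DCT coefficients, the extension has

$$c_0=\frac{X_0}{\sqrt N},\qquad c_N=0,\qquad c_{\pm k}=e\Big(\pm\frac k{4N}\Big)\frac{X_k}{\sqrt{2N}}\quad(0<k<N).$$

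Theorem 4, with length $2N$ and sparsity $2s$, therefore estimates the candidate DCT coefficients within $O(\tau_s/\sqrt m)$. Here $\tau_s$ is the $\ell_2$ norm of the DCT outside its $s$ largest entries.

### C. Discussion

The case $R=\{0\}$ of Theorem 1 is a result on numerical integration. For every $x\in L^2(\mathbb T^d)$, it gives error $\sigma_s(x)/\sqrt s$ with probability $9/10$ from $O(s)$ values, with constants independent of $d$. Earlier universal rules [4], [8] achieve nearly optimal rates on smoothness classes. The present bound holds for each individual function and has no logarithmic loss.

Several limits remain.

- Step 2 of Lemma 3 argues by contradiction, so it gives no numerical value for $C$ or $C'$. We make no claim about performance at the sample sizes used in [1].
- The guarantees hold for each fixed signal and assume exact arithmetic.
- Only integer frequencies count as single terms. The spectral leakage of any other tone contributes to $\sigma_s$.
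- Membership in $\mathcal D(R,s)$ is assumed in Theorem 2, and is not certified from the data.
- We do not know whether the extra logarithm in Theorem 4 is necessary.

## V. Conclusions

For periodic signals sampled at freely chosen times, a frequency that dominates $B$ candidates by at least $\sigma_s/\sqrt s$ can be found from $\Theta(s\log(B/\delta))$ samples, and this order cannot be improved. In this model the reconstruction stage of [1] is not needed to overcome strong sparse interference. Random arithmetic progressions and a norm-constrained filter cancel the interference without locating it, at a cost independent of its strength and of the bandwidth.
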